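\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathsf{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{On the coercivity constant of particle systems\\ with singular interactions or small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the identifiability of a radial interaction function depends on the number $N$ of particles and on the noise strength $\sigma$, for first-order stochastic systems in dimension $d\ge2$. We prove coercivity inequalities with a constant of order $\sigma^2/N$. This is the scale at which the Fisher information of one trajectory stays bounded below. For regular potentials, the inequality holds in a weighted $L^2$ norm at every positive time, for every exchangeable initial law with finite second moment. At equilibrium, a weighted $L^2$ inequality holds for every confining potential whose Laplacian is bounded above, which allows Coulomb repulsion. A version for Lipschitz perturbations holds at equilibrium with Riesz and Lennard-Jones cores. The order $\sigma^2/N$ cannot be improved. For the planar Coulomb system with quadratic attraction and $\sigma^2$ proportional to $1/N$, screening makes the best constant exactly of order $N^{-2}$, below the order $N^{-1}$ given by the known positivity criteria.
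\end{abstract}

\tableofcontents

\section{Introduction}

Many models of swarms, opinions, molecules and plasmas move each particle by a sum of forces that depend only on pairwise distances. The force law can be estimated from trajectories by nonparametric regression \cite{BFHM,LZTM,LMT}. The data, however, show only the total force on each particle, and the terms of this sum may cancel. The learning theory therefore assumes a coercivity condition, which limits such cancellations. This condition was conjectured to hold widely \cite{LZTM}. It has been verified mainly for conditionally independent particles and for special attractive potentials. Singular repulsion and small noise are harder to treat, since both push the particles into ordered configurations, where cancellation is strong. In this paper we bound the cancellation in these regimes, and we show that the planar Coulomb system attains the bound.

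More precisely, let $N\ge2$, $d\ge2$, $\sigma>0$, and consider
\begin{equation}\label{eq:sys}
dX_i^t=\frac1N\sum_{j\ne i}\phi(|X_j^t-X_i^t|)\frac{X_j^t-X_i^t}{|X_j^t-X_i^t|}\,dt+\sigma\,dB_i^t,\qquad i=1,\dots,N,
\end{equation}
where the $B_i$ are independent Brownian motions in $\R^d$ and the initial law is exchangeable. We write $\phi=\Phi'$ and $W(y)=\Phi(|y|)$. The drift is $-\nabla H$, where
\[
H(x)=\frac1{2N}\sum_{i\neq j}W(x_i-x_j).
\]
We call $\Phi$ \emph{confining} if it is continuous and bounded below on $(0,\infty)$ and $\Phi(r)/\log r\to\infty$ as $r\to\infty$. In that case, \emph{equilibrium} means that the relative positions $(X_j-X_1)_{j\ge2}$ have the density proportional to $e^{-\beta H}$, with $\beta=2/\sigma^2$.

For a function $h$ on $(0,\infty)$ put $K_h(y)=h(|y|)y/|y|$. Given an exchangeable configuration $X$, let $\rho$ be the law of $|X_2-X_1|$, and set
\begin{equation}\label{eq:I}
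D^2=\E|X_2-X_1|^2,\qquad S_h=\sum_{j=2}^NK_h(X_j-X_1),\qquad \I(h)=\frac1{N^2}\E|S_h|^2 .
\end{equation}
When $X=X^t$ we write $\rho_t$, $D_t$ and $\I_t$. Up to normalization, the following notion is the one used in \cite{LZTM,LMT}.

\begin{definition}[Coercivity constant]
The configuration $X$ is coercive on $\mathcal H\subset L^2(\rho)$ with constant $c>0$ if $\I(h)\ge c\|h\|^2_{L^2(\rho)}$ for all $h\in\mathcal H$. Coercivity on $[0,T]$ is the same inequality for the time averages of $\I_t$ and $\rho_t$.
\end{definition}

Expanding the square in \eqref{eq:I} gives
\begin{equation}\label{eq:Q}
\I(h)=\frac{N-1}{N^2}\Big(\|h\|_{L^2(\rho)}^2+(N-2)\langle Qh,h\rangle\Big),
\end{equation}
where $\langle Qh,h\rangle=\E[K_h(X_2-X_1)\cdot K_h(X_3-X_1)]$. Li, Lu, Maggioni, Tang and Zhang \cite{LLMTZ} took the strict positivity of $Q$ as their coercivity condition. They proved it for linear systems with Gaussian initial laws, and for three particles at equilibrium with a class of negative definite potentials. They listed general regular interactions, singular interactions and non-stationary laws as open directions. Li and Lu \cite{LL} treated every $N$ for a similar class of potentials, at equilibrium or for large $T$. One also has $Q\ge0$ for independent or conditionally independent particles \cite{TTZ,WSL}. Through \eqref{eq:Q}, all these results give the constant $(N-1)/N^2$.

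Identifiability for the mean-field equation is studied in \cite{LangLu}, and for noiseless steady states in \cite{HMZ}. For singular repulsion, \cite{AMS} estimates the interaction parameter in models such as Dyson's Brownian motion. We know of no earlier coercivity inequality for the law of a system with singular repulsion, or for general nonlinear systems with sharp dependence on $N$ and $\sigma$.

We consider three classes of potentials.
\begin{itemize}
\item[(R)] \emph{Regular.} $W\in C^4(\R^d)$ and, for some $L\ge0$ and all $y$,
\[
\|\nabla^2W(y)\|\le L,\qquad |y|\,\|\nabla^3W(y)\|\le L,\qquad \sigma^2\|\nabla^2\Delta W(y)\|\le L^2 ,
\]
in operator norms. Examples are linear systems, $\Phi=(1+r^2)^\gamma$ with $\gamma\le1$, and all radial $W\in C^4$ with compactly supported gradient. In these examples one $L$ serves all $\sigma\le1$.

\item[(C)] \emph{At most Coulomb repulsion.} $\Phi$ is confining, $W$ is locally integrable, and $\Delta W\le\Lambda$ in the sense of distributions on $\R^d$, for some $\Lambda>0$. The main example, with $\Lambda=d$, is
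\begin{equation}\label{eq:coulomb}
\Phi(r)=\frac{r^2}2+g(r),\qquad g(r)=\begin{cases}-\log r,&d=2,\\ r^{2-d}/(d-2),&d\ge3.\end{cases}
\end{equation}
The class also contains all confining potentials with $\nabla W$ Lipschitz, and the power laws $r^a/a-r^b/b$ with $0<a\le2$, $2-d<b<a$ and $b\ne0$.

\item[(P)] \emph{Power-type core.} $\Phi\in C^2(0,\infty)$ is confining, $\Phi(0+)=+\infty$, the ratio $r|\Phi'|/(1+|\Phi|)$ is bounded, and for some $\alpha\ge1$ and $\Lambda>0$,
\[
\max\{\Phi''(r),\,\Phi'(r)/r,\,0\}\le\Lambda-\alpha\,\Phi'(r)/r\qquad(r>0).
\]
Examples are $r^2/2+r^{-s}/s$ for every $s>0$, and $r^2/2+r^{-12}-r^{-6}$.
\end{itemize}
Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $N\ge2$ and $\sigma>0$.
\begin{itemize}
\item[(a)] Assume {\rm(R)}, and let the initial law be exchangeable with finite second moment. For every $t>0$ and $h\in L^2(\rho_t)$,
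\begin{equation}\label{eq:a}
\I_t(h)\ge\frac{d-1}{12}\,\frac{\sigma^2}{N}\,\min\{t,1/L\}\int\frac{h(r)^2}{r^2+D_t^2}\,\rho_t(dr).
\end{equation}
If $4$ divides $N$, the factor $(d-1)/12$ cannot be replaced by $3d$, whatever $\sigma$ and $t$ are.

\item[(b)] Assume {\rm(C)}. At equilibrium, for every $h\in L^2(\rho)$,
\begin{equation}\label{eq:b}
\I(h)\ge \frac{c_d}{\Lambda}\,\frac{\sigma^2}{N}\int h^2\omega\,d\rho,\qquad\text{where }\ \omega(r)=\frac{r^{d-2}}{(r+D)^d}.
\end{equation}

\item[(c)] Assume {\rm(P)}. At equilibrium, for every locally Lipschitz $h$ such that $[h]:=\operatorname{ess\,sup}(|h|+r|h'|)$ is finite and nonzero,
\begin{equation}\label{eq:c}
\I(h)\ge\frac{c_d}{\Lambda D^2}\,\frac{\sigma^2}{N}\,\frac{\|h\|_{L^2(\rho)}^4}{[h]^2}.
\end{equation}

\item[(d)] For the potential \eqref{eq:coulomb} at equilibrium, let $c_*$ be the infimum of $\I(h)/\int h^2\omega\,d\rho$ over nonzero $h\in L^2(\rho)$. Fix $\theta>0$ and let $\sigma^2=\theta N^{-2/d}$. There are $c,C>0$, depending only on $\theta$, such that for all large $N$,
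\[
cN^{-2}\le c_*\le CN^{-2}\quad\text{if }d=2,\qquad\qquad cN^{-5/3}\le c_*\le CN^{-4/3}\quad\text{if }d=3 .
\]
In both cases there is a fixed bounded function $h_*$ with $(N-2)\langle Qh_*,h_*\rangle/\|h_*\|^2_{L^2(\rho)}\to-1$.
\end{itemize}
\end{theorem}

Part (a) is proved in Section \ref{sec:regular}, parts (b) and (c) in Section \ref{sec:singular}, and part (d) in Section \ref{sec:screening}. Part (a) gives coercivity on the whole space of $L^2$ functions supported in a bounded interval. So does part (b), where for $d\ge3$ the interval must stay away from $0$. Part (c) gives coercivity on finite-dimensional spaces of functions with $[h]<\infty$.

The Fisher information of one trajectory in the direction $h$ is $N\sigma^{-2}\int_0^T\I_t(h)\,dt$. Hence the lower bounds that (a)--(c) give for it depend on $N$ and $\sigma$ only through the law of one pairwise distance. Rescaling time to make $\sigma=1$ multiplies the potential by $\sigma^{-2}$, so small noise is the same as strong interaction.

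The scaling in (d) is the usual one for Coulomb gases; for $d=2$ and $\theta=1$ it gives the Ginibre ensemble. There the positivity condition of \cite{LLMTZ} fails by as much as \eqref{eq:Q} allows, in the limit. The interaction function is nevertheless identifiable, by (b).

The proofs make no use of the sign of $Q$. We test the force on one particle against a displacement of all the others, and integrate by parts. This is the classical Bogoliubov inequality of Mermin \cite{Mer67}, a form of the Cram\'er--Rao inequality. For the Coulomb potential, the singular terms drop out when one sums over the directions of displacement, as in Mermin's lower bound for the structure factor of a plasma \cite{Mer68}. The main new ingredient is the choice of displacement. Sliding the particles along spheres centred at the tagged particle turns each pair force without changing its size. It therefore detects $h$ itself, however rough $h$ is and however concentrated $\rho$ is.

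The results have limits. Parts (b)--(d) concern equilibrium only. We do not know whether the factor $r^{d-2}$ in $\omega$ is needed, and (d) does not determine the exponent for $d=3$. Nothing is claimed for $d=1$, where the analogue of (a) is false (Remark \ref{rem:d1}).

Section \ref{sec:duality} contains the duality inequality used throughout. The appendix collects standard facts and the one estimate on Coulomb energies that we quote. Table \ref{tab:notation} lists the notation.

\begin{table}[h]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$\Phi$, $W$, $H$, $\beta$ & pair potential, $W(y)=\Phi(|y|)$, total energy, and $2/\sigma^2$\\
$K_h$, $S_h$, $\I(h)$ & pair force, total force on particle $1$, and $N^{-2}\E|S_h|^2$\\
$q$, $\rho$, $D^2$ & density of $X_2-X_1$, law of its length, and its second moment\\
$r$, $n$, $P$ & $|y|$, $y/|y|$ and $I-nn^{\top}$, for $y\in\R^d\setminus\{0\}$\\
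$\delta(V)$ & $V\cdot\nabla U-\dv V$, for a vector field $V$ and a density $e^{-U}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The coercivity constant and a duality inequality}\label{sec:duality}

\subsection{Coercivity and information}

Suppose that \eqref{eq:sys} has a solution on $[0,T]$ with law $\mathbb P_\phi$, and let $h$ be bounded. Girsanov's theorem \cite[Section 3.5]{KS} gives a solution law $\mathbb P_{\phi+h}$ with the same initial distribution. By exchangeability, the relative entropy is
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_\phi\,\|\,\mathbb P_{\phi+h})=\frac{N}{2\sigma^2}\int_0^T\I_t(h)\,dt .
\end{equation}
This is quadratic in $h$, and twice its value is the Fisher information.

By the Cauchy--Schwarz inequality, $\I(h)\le\|h\|^2_{L^2(\rho)}$. Thus both sides of \eqref{eq:a} and \eqref{eq:b} are continuous in $h\in L^2(\rho)$. In our applications $\rho$ has a density, so it suffices to prove these inequalities for $h\in C_c^\infty(0,\infty)$.

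\subsection{Testing the force against displacements}

Let $e^{-U}$ be a probability density on an open set $O\subset\R^m$, with $U\in C^2(O)$. For a vector field $V$ put $\delta(V)=V\cdot\nabla U-\dv V$.

\begin{lemma}\label{lem:ibp}
Let $V^1,\dots,V^k$ be smooth bounded vector fields on $\R^m$ with bounded first derivatives. Assume that:
\begin{itemize}
\item[(i)] $\sum_a\nabla^2U[V^a,V^a]\le B$ for an integrable function $B\ge0$;
\item[(ii)] there are $\chi_l\in C^2_c(O;[0,1])$, equal to $1$ on any given compact subset of $O$ for large $l$, such that $V^a\cdot\nabla\chi_l$ and $((V^a\cdot\nabla)V^a)\cdot\nabla\chi_l$ are bounded uniformly in $l$.
\end{itemize}
Then
\begin{equation}\label{eq:bochner}
\sum_a\E\,\delta(V^a)^2\le\E\Big[\sum_a\tr\big((\nabla V^a)^2\big)+B\Big].
\end{equation}
Moreover, $\E[V^a\cdot\nabla G]=\E[G\,\delta(V^a)]$ for every square-integrable $G\in C^1$ with bounded gradient. Condition {\rm(ii)} always holds when $O=\R^m$.
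\end{lemma}

\begin{proof}
For $V\in C_c^2(O;\R^m)$, integration by parts gives $\E[V\cdot\nabla G]=\E[G\,\delta(V)]$. Taking $G=\delta(V)$,
\[
\E\,\delta(V)^2=\E\big[\nabla^2U[V,V]+((V\cdot\nabla)V)\cdot\nabla U-V\cdot\nabla\dv V\big].
\]
The middle term has the same mean as $\dv((V\cdot\nabla)V)=\tr((\nabla V)^2)+V\cdot\nabla\dv V$. Hence
\[
\E\,\delta(V)^2=\E\big[\nabla^2U[V,V]+\tr((\nabla V)^2)\big].
\]
Apply this to $\chi_lV^a$. We have $\delta(\chi V)=\chi\delta(V)-V\cdot\nabla\chi$ and
\[
\tr\big((\nabla(\chi V))^2\big)=\chi^2\tr((\nabla V)^2)+2\chi\,((V\cdot\nabla)V)\cdot\nabla\chi+(V\cdot\nabla\chi)^2 .
\]
Fatou's lemma on the left and dominated convergence on the right give \eqref{eq:bochner}. In particular $\delta(V^a)\in L^2$, and the second assertion follows by dominated convergence. When $O=\R^m$, take $\chi_l=\chi(\cdot/l)$ for a fixed cutoff $\chi$.
\end{proof}

We apply the lemma to the law of the positions or of the relative positions. Let $\M$ be a smooth $d\times d$ matrix field with compact support in $\R^d\setminus\{0\}$, and let $e_1,\dots,e_d$ be the standard basis. Define $d$ displacements of the configuration, and their cost, by
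\begin{equation}\label{eq:V}
V_1^a=0,\qquad V^a_j=\M(X_j-X_1)e_a\quad(j\ge2),\qquad\mathcal C(\M)=\sum_{a=1}^d\E\,\delta(V^a)^2 .
\end{equation}
Particle $1$ does not move, so the Jacobian of $V^a$ is block triangular. Therefore
\begin{equation}\label{eq:block}
\tr((\nabla V^a)^2)=\sum_{j\ge2}\tr\big((\nabla(\M e_a))^2\big)(X_j-X_1).
\end{equation}

\begin{proposition}\label{prop:dual}
Let $\M=m_1(r)nn^\top+m_2(r)P$ with $m_1,m_2\in C_c^\infty(0,\infty)$. Suppose that each $V^a$ is a finite sum of fields to which Lemma \ref{lem:ibp} applies. Then, for $h\in C_c^\infty(0,\infty)$,
\begin{equation}\label{eq:dual}
\I(h)\,\mathcal C(\M)\ge\frac{(N-1)^2}{N^2}\Big(\int\Big(m_1h'+(d-1)\frac{m_2h}{r}\Big)d\rho\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\nabla K_h=h'nn^\top+(h/r)P$. Writing $S_{h,a}$ for the coordinates of $S_h$,
\[
\sum_a\E[S_{h,a}\delta(V^a)]=\sum_a\E[V^a\cdot\nabla S_{h,a}]=(N-1)\,\E\tr(\nabla K_h\,\M)(X_2-X_1).
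\]
The trace is the integrand in \eqref{eq:dual}. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\section{The case of regular systems}\label{sec:regular}

We first prove coercivity for every law whose density has a one-sided bound on its logarithmic Hessian. We then show that the noise produces such a bound, with a constant independent of $N$.

\subsection{Coercivity for semi-log-convex laws}

We call a positive function $p$ on $\R^m$ \emph{$\kappa$-semi-log-convex} if $\log p(x)+\kappa|x|^2/2$ is convex. This property is preserved by translations and by mixtures (Lemma \ref{lem:mix}).

\begin{lemma}\label{lem:grad}
Let $q$ be a smooth $k$-semi-log-convex probability density on $\R^d$ with second moment $D^2<\infty$. Then $d\le ekD^2$ and $|\nabla\log q(y)|\le k(|y|+2D)$ for all $y$.
\end{lemma}

\begin{proof}
Put $u=\frac d2\log\frac{k}{2\pi}-\log q$. Integrating
\[
q(y+z)\ge q(y)\exp\big(z\cdot\nabla\log q(y)-k|z|^2/2\big)
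\]
over $z$ gives $|\nabla u|^2\le2ku$. Hence $u\ge0$, and $\sqrt{2u}$ is $\sqrt k$-Lipschitz. Let $Y$ have density $q$. Gaussians maximize the entropy for a given second moment, so
\[
0\le2\,\E u(Y)\le d\log(ekD^2/d)\le kD^2 .
\]
This proves the first claim. Moreover,
\[
\sqrt{2u(y)}\le\E\sqrt{2u(Y)}+\sqrt k\,\E|y-Y|\le\sqrt k\,(|y|+2D),
\]
and the second claim follows from $|\nabla u|\le\sqrt k\sqrt{2u}$.
\end{proof}

\begin{theorem}\label{thm:static}
Let $X$ have an exchangeable $\kappa$-semi-log-convex density on $\R^{dN}$, with $D<\infty$. Then
\[
\I(h)\ge\frac{d-1}{4N\kappa}\int\frac{h(r)^2}{r^2+D^2}\,\rho(dr)\qquad\text{for all }h\in L^2(\rho).
\]
\end{theorem}

\begin{proof}
Let $0\ne h\in C_c^\infty(0,\infty)$. Convolution with a Gaussian preserves the hypotheses, and both sides converge as its variance tends to zero. We may thus assume that the density $p$ of $X$ and the density $q$ of $X_2-X_1$ are smooth. Since
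\[
q(y)=\int p(z-y/2,\,z+y/2,\,x_3,\dots,x_N)\,dz\,dx_3\cdots dx_N,
\]
the function $q$ is $(\kappa/2)$-semi-log-convex.

Take the tangential field $\M=m(r)P$ with $m\in C_c^\infty(0,\infty)$. Its derivatives are
\[
\partial_c\M_{ba}=m'P_{ab}n_c-\frac mr\,(P_{ac}n_b+P_{bc}n_a).
\]
The tensors $P_{ab}n_c$, $P_{ac}n_b$ and $P_{bc}n_a$ are mutually orthogonal, and each has squared norm $d-1$. Hence
\[
\sum_a\tr\big((\nabla(\M e_a))^2\big)=\sum_{a,b,c}\partial_c\M_{ba}\,\partial_b\M_{ca}=(d-1)\Big(\frac{m^2}{r^2}-\frac{(m^2)'}{r}\Big).
\]
No term $(m')^2$ appears. The remaining derivative is removed by integration by parts, using $\dv(y/r^2)=(d-2)/r^2$:
\[
-\int\frac{(m^2)'}{r}\,q\,dy=\int\frac{m^2}{r^2}\,(d-2+y\cdot\nabla\log q)\,q\,dy .
\]
We apply Lemma \ref{lem:ibp} with $B=\kappa\sum_a|V^a|^2$, and note that $\sum_a|\M e_a|^2=(d-1)m^2$. By \eqref{eq:block},
\[
\mathcal C(\M)\le(N-1)(d-1)\int\frac{m^2}{r^2}\big(d-1+y\cdot\nabla\log q+\kappa r^2\big)\,q\,dy .
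\]
By Lemma \ref{lem:grad} with $k=\kappa/2$, the bracket is at most
\[
\kappa\Big(\frac e2D^2+\frac32r^2+rD\Big)\le w(r):=2\kappa(r^2+D^2).
\]
Choose $m=rh/w$ and put $A=\int h^2w^{-1}d\rho$. Then $\mathcal C(\M)\le(N-1)(d-1)A$, and the integral in \eqref{eq:dual} equals $(d-1)A$. Therefore
\[
\I(h)\ge\frac{N-1}{N^2}(d-1)A\ge\frac{d-1}{2N}A. \qedhere
\]
\end{proof}

\subsection{Semi-log-convexity along the dynamics}

For the heat equation, the bound below is Hamilton's matrix Harnack inequality \cite{Ham}. Feynman--Kac formulas were used for related log-Hessian bounds in \cite{GLMRS}. What we need is a constant that does not depend on $N$.

\begin{proposition}\label{prop:slc}
Assume {\rm(R)}. For any initial law and any $t>0$, the law of $X^t$ has a $\kappa$-semi-log-convex density with $\kappa=3/(\sigma^2\min\{t,1/L\})$. If the initial law has a $\kappa_0$-semi-log-convex density, one may also take $\kappa=\kappa_0+5L/\sigma^2$ for all $t\ge0$.
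\end{proposition}

\begin{proof}
For $\xi\in\R^{dN}$ write $\xi_{ij}=\xi_i-\xi_j$, so that $\frac1{2N}\sum_{i,j}|\xi_{ij}|^2\le|\xi|^2$. This gives $\|\nabla^2H\|\le L$. Since $\Delta H=\frac1N\sum_{i\ne j}\Delta W(x_{ij})$, it also gives $\|\nabla^2\Delta H\|\le2L^2/\sigma^2$.

Next, $\nabla W(0)=0$, so $\nabla_iH=\frac1N\sum_{k=1}^N\nabla W(x_{ik})$ and $|\nabla_iH-\nabla_jH|\le L|x_{ij}|$. Hence
\[
\nabla^2\Big(\frac{|\nabla H|^2}2\Big)[\xi,\xi]=|\nabla^2H\,\xi|^2+\frac1{2N}\sum_{i\ne j}\nabla^3W(x_{ij})[\nabla_iH-\nabla_jH,\xi_{ij},\xi_{ij}]\le2L^2|\xi|^2 .
\]
Thus $\Psi=\frac{|\nabla H|^2}{2\sigma^2}-\frac{\Delta H}{2}$ satisfies $\nabla^2\Psi\le3L^2/\sigma^2$.

The drift has linear growth, so Girsanov's theorem applies. Together with It\^o's formula it gives the transition density
\begin{equation}\label{eq:FK}
p_\tau(z,x)=\gamma_\tau(x-z)\,e^{(H(z)-H(x))/\sigma^2}\;\E\exp\Big(-\int_0^\tau\Psi\big(z+\tfrac s\tau(x-z)+\sigma b_s\big)\,ds\Big).
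\end{equation}
Here $\gamma_\tau$ is the centred Gaussian density with covariance $\sigma^2\tau I$, and $b$ is a Brownian bridge from $0$ to $0$ on $[0,\tau]$. For fixed $z$ and $b$, the logarithm of the integrand has Hessian in $x$ at least
\[
-\frac1{\sigma^2}\Big(\frac1\tau+L+3L^2\int_0^\tau\frac{s^2}{\tau^2}\,ds\Big)=-\frac{1+L\tau+L^2\tau^2}{\sigma^2\tau}.
\]
Take $\tau=\min\{t,1/L\}$ and integrate over $b$ and over the law of $z=X^{t-\tau}$. Lemma \ref{lem:mix} gives the first claim.

For the second claim only $t\le1/L$ remains. Integrate \eqref{eq:FK}, with $\tau=t$, against the initial density, and substitute $z=x+z'$. For fixed $z'$ and $b$, the integrand is semi-log-convex in $x$ with constant $\kappa_0+(2L+3L^2t)/\sigma^2\le\kappa_0+5L/\sigma^2$.
\end{proof}

Inequality \eqref{eq:a} follows from Theorem \ref{thm:static} and Proposition \ref{prop:slc}. Note that $|\nabla_1H-\nabla_2H|\le L|x_{12}|$ and It\^o's formula give $D_t^2\le e^{2Lt}(D_0^2+2d\sigma^2t)$, for every $N$. The second part of the proposition yields coercivity on a time interval.

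\begin{corollary}
Assume {\rm(R)}. Let the initial law have an exchangeable $\kappa_0$-semi-log-convex density with finite second moment, for instance a non-degenerate exchangeable Gaussian. Then the system is coercive on $[0,T]$, on the space of square-integrable functions supported in $[0,R]$, with constant
\[
\frac{\sigma^2}{N}\cdot\frac{d-1}{4(\kappa_0\sigma^2+5L)(R^2+\sup_{t\le T}D_t^2)} .
\]
\end{corollary}

\subsection{Optimality}

The next example completes the proof of Theorem \ref{thm:main}(a). It uses the equilibrium stress of a square with its diagonals \cite{Con}. The role of such stresses for noiseless steady states is noted in \cite{HMZ}.

\begin{proposition}
Let $\phi=0$, so that $L=0$, and let $4$ divide $N$. For all $\sigma,t>0$ there are an exchangeable initial law with bounded support and a bounded $h$ such that
\[
\I_t(h)<3d\,\frac{\sigma^2t}{N}\int\frac{h^2}{r^2+D_t^2}\,d\rho_t .
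\]
\end{proposition}

\begin{proof}
Place $N/4$ particles at each vertex of a square of side $\ell$, with uniformly random labels. Put $\epsilon_i=1$ for the particles on one diagonal and $\epsilon_i=-1$ for the others. Then $\sum_j\epsilon_j=0$ and $\sum_j\epsilon_jX_j^0=0$.

Let $h(r)=r\chi(r/\ell)$, where $\chi$ is continuous with compact support, equals $1$ near $0$ and near $\sqrt2$, and equals $-1$ near $1$. Outside an event whose probability is exponentially small in $\ell^2$, we have $K_h(X_j^t-X_1^t)=\epsilon_1\epsilon_j(X^t_j-X^t_1)$ for all $j$. In that case $S_h=\sigma\epsilon_1\sum_{j=1}^N\epsilon_jB_j^t$. Since $|h|\le C\ell$, it follows that $\I_t(h)\to d\sigma^2t/N$ as $\ell\to\infty$.

Also $D_t^2/\ell^2\to N/(N-1)\le4/3$. Particles $1$ and $2$ start on adjacent vertices with probability at least $1/2$, and on opposite vertices with probability at least $1/4$. So the limit of the integral is at least $\frac12\cdot\frac37+\frac14\cdot\frac35>\frac13$.
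\end{proof}

\begin{remark}\label{rem:d1}
For $d=1$, inequality \eqref{eq:a} fails with any positive number in place of $(d-1)/12$. Start three free particles at $-\ell,0,\ell$ in random order. Let $h=\ell$ on $[\frac23\ell,\frac43\ell]$, $h=-\ell$ on $[\frac53\ell,\frac73\ell]$, and $h=0$ elsewhere. The forces cancel exactly unless some particle moves by $\ell/6$. Thus $\I_t(h)\to0$ as $\ell\to\infty$, while the integral in \eqref{eq:a} has a positive limit.
\end{remark}

\section{Singular systems at equilibrium}\label{sec:singular}

We now use the coordinates $y_j=x_j-x_1$ for $2\le j\le N$, with $y_1=0$. Up to a constant, $U=\beta H$. The Hessian of a singular repulsive potential is not bounded above, so Theorem \ref{thm:static} does not apply. Under (C) we can still bound a partial trace of the Hessian. The resulting cost involves the full gradient of $\M$, so the tangential field has to be smoothed. A radial field then corrects the smoothing error.

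It suffices to prove \eqref{eq:b} for smooth $W$. Indeed, let $W_\varepsilon$ be the convolution of $W$ with a radial mollifier supported in the ball of radius $\varepsilon\le1$. Then $W_\varepsilon$ satisfies (C) with the same $\Lambda$, and it converges to $W$ away from $0$. Also $W_\varepsilon(y)\ge\inf_{|z-y|\le1}W(z)$. By confinement and dominated convergence, the equilibrium densities converge in $L^1$, and so do their second moments. Hence \eqref{eq:b} passes to the limit for each $h\in C_c^\infty(0,\infty)$.

In Sections \ref{sec:trace}--\ref{sec:test} we assume (C) with $W$ smooth, and we put
\[
\kappa=\beta\Lambda,\qquad w(r)=\kappa/\omega(r)=\kappa\,(r+D)^dr^{2-d}.
\]

\subsection{The cost of a displacement}\label{sec:trace}

\begin{lemma}\label{lem:trace}
Let $e^{-U}$ be a smooth probability density on $(\R^d)^m$. Suppose that for some $\kappa'>0$ and all $(c_j)\in\R^m$,
\begin{equation}\label{eq:trace}
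\sum_{b=1}^d\nabla^2U\big[(c_je_b)_j,(c_je_b)_j\big]\le\kappa'\sum_jc_j^2 .
\end{equation}
Then, for $v\in C_c^\infty(\R^d;\R^d)$ and $V=(v(y_j))_j$,
\[
\E\,\delta(V)^2\le d\;\E\sum_j\big(|\nabla v|^2+\kappa'|v|^2\big)(y_j),
\]
where $|\nabla v|$ is the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
For a scalar $f\in C_c^\infty(\R^d)$ put $V^{f,b}=(f(y_j)e_b)_j$. Then $\sum_b\tr((\nabla V^{f,b})^2)=\sum_j|\nabla f(y_j)|^2$. Lemma \ref{lem:ibp} gives
\begin{equation}\label{eq:scalar}
\sum_b\E\,\delta(V^{f,b})^2\le\E\sum_j\big(|\nabla f|^2+\kappa' f^2\big)(y_j).
\end{equation}
Each term on the left is nonnegative, so each obeys the same bound. Now $V=\sum_bV^{v_b,b}$, and hence $\delta(V)^2\le d\sum_b\delta(V^{v_b,b})^2$.
\end{proof}

The equilibrium density satisfies \eqref{eq:trace} with $\kappa'=\kappa$. Indeed, with $c_1=0$, the left side equals
\[
\frac{\beta}{2N}\sum_{i\ne j}(c_i-c_j)^2\,\Delta W(y_i-y_j)\le\beta\Lambda\sum_jc_j^2 .
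\]
Therefore
\begin{equation}\label{eq:cost}
\mathcal C(\M)\le d\,(N-1)\int\big(|\nabla\M|^2+\kappa|\M|^2\big)\,q\,dy .
\end{equation}
Only the pair density $q$ appears here.

Next apply Lemma \ref{lem:ibp} to the $d$ constant fields that move $y_2$ alone by $e_b$. Their total cost is at most $\kappa$. Testing against the coordinates of $y_2$ gives $d^2\le\kappa D^2$. It follows that
\begin{equation}\label{eq:w}
w(r)\ge\kappa(r+D)^2\ge d^2+\kappa r^2 .
\end{equation}

\begin{remark}
Using \eqref{eq:scalar} directly, with $\M=fI$, the proof of Proposition \ref{prop:dual} gives
\[
\I(h)\ge\frac{N-1}{N^2}\,\sup_{f\ne0}\frac{\big(\int f\,\dv K_h\;q\,dy\big)^2}{\int(|\nabla f|^2+\kappa f^2)\,q\,dy}.
\]
For a constant weight $q$, the supremum is the quadratic form with Fourier symbol $|\xi|^2/(|\xi|^2+\kappa)$. This is the Debye--H\"uckel structure factor, which appears in \cite{Mer68}. At frequencies of order one it is of order $\sigma^2$ for small $\sigma$, which explains the constant in \eqref{eq:b}.
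\end{remark}

\subsection{The law of a pairwise distance}

We use the variable $s=\log r$, and a dot denotes $\partial_s=r\partial_r$. Write $\rho=e^{\lambda(s)}ds$. The next lemma rests on the subharmonicity of Coulomb correlation functions, which is also the basis of the estimates in \cite{Tho}.

\begin{lemma}\label{lem:slope}
The function $\lambda$ is locally Lipschitz on $\R$, and $|\dot\lambda|\le C_d\,w$ almost everywhere.
\end{lemma}

\begin{proof}
The density $q$ is radial and positive, and it is continuous by dominated convergence. It is an integral of functions $e^{-U}$ with $\Delta_{y_2}U\le\kappa$. By Lemma \ref{lem:mix},
\[
\Theta(r)=\log q(r)+\frac{\kappa r^2}{2d}
\]
is subharmonic on $\R^d$. By the same lemma it is locally Lipschitz on $(0,\infty)$, and $r^{d-1}\Theta'(r)$ is nonnegative and nondecreasing.

Fix $r>0$, put $R=r+2D$, and let $v_d$ be the volume of the unit ball. Chebyshev's inequality gives $\rho([0,R])\ge3/4$. So there is $r_0\le R$ with $q(r_0)\ge\frac34(v_dR^d)^{-1}$. The shell $2R\le|y|\le3R$ has volume at least $5v_dR^d$. So there is $r_1\in[2R,3R]$ with $q(r_1)\le q(r_0)$. Hence
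\[
r^{d-1}\Theta'(r)\,R\,(2R)^{1-d}\le\Theta(2R)-\Theta(R)\le\Theta(r_1)-\Theta(r_0)\le\frac{9\kappa R^2}{2d}.
\]
Thus $0\le r\Theta'(r)\le C_dw(r)$. Since $\dot\lambda=d+r\Theta'(r)-\kappa r^2/d$, the claim follows from \eqref{eq:w}.
\end{proof}

\subsection{Construction of the test field}\label{sec:test}

Let $\mathcal V$ be the Hilbert space of locally absolutely continuous functions of $s\in\R$ with
\[
\|u\|_{\mathcal V}^2=\int(\dot u^2+wu^2)\,d\rho<\infty .
\]
Since $w\ge1$, cutting off and mollifying shows that $C_c^\infty(\R)$ is dense in $\mathcal V$.

\begin{lemma}\label{lem:resolvent}
Let $h\in C_c^\infty(0,\infty)$ and $A=\int h^2w^{-1}d\rho$. There are $a,b\in\mathcal V$ such that
\[
\int(a\dot h+bh)\,d\rho=A,\qquad\|a\|_{\mathcal V}^2+\|b\|_{\mathcal V}^2\le C_dA .
\]
\end{lemma}

\begin{proof}
We have $|\int h\varphi\,d\rho|\le\sqrt A\,\|\varphi\|_{\mathcal V}$. So there is $u\in\mathcal V$ with $\|u\|_{\mathcal V}^2\le A$ and
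\begin{equation}\label{eq:weak}
\int(\dot u\dot\varphi+wu\varphi)\,d\rho=\int h\varphi\,d\rho\qquad\text{for all }\varphi\in\mathcal V .
\end{equation}
In particular, $e^\lambda\dot u$ has the weak derivative $e^\lambda(wu-h)$. Thus $\dot u$ is locally Lipschitz and $\ddot u=wu-h-\dot\lambda\dot u$.

The function $\eta=\dot w/w=2-d+\frac{d\,r}{r+D}$ and its derivative $\dot\eta$ are bounded by $C_d$. Put
\[
a=\dot u/w,\qquad b=u-\eta a .
\]
Taking $\varphi=h/w$ in \eqref{eq:weak} gives the stated identity. Since $w\ge1$, we have $\int wa^2d\rho\le A$. Moreover,
\[
\dot a=u-\frac hw-\frac{\dot\lambda}{w}\,\dot u-\eta a .
\]
By Lemma \ref{lem:slope}, each of these four terms has squared $L^2(\rho)$ norm at most $C_dA$. This bounds $\|a\|_{\mathcal V}$. Multiplication by $\eta$ is bounded on $\mathcal V$ with norm at most $C_d$, which bounds $\|b\|_{\mathcal V}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
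Let $0\neq h\in C_c^\infty(0,\infty)$. For smooth compactly supported $a$ and $b$, take
\[
\M=r\Big(a\,nn^\top+\frac{b}{d-1}P\Big).
\]
Then $|\M|^2\le r^2(a^2+b^2)$ and $|\nabla\M|^2\le C_d(\dot a^2+\dot b^2+a^2+b^2)$. By \eqref{eq:cost} and \eqref{eq:w},
\[
\mathcal C(\M)\le C_dN\big(\|a\|^2_{\mathcal V}+\|b\|^2_{\mathcal V}\big).
\]
Proposition \ref{prop:dual} now gives
\[
\Big(\int(a\dot h+bh)\,d\rho\Big)^2\le C_dN\,\I(h)\big(\|a\|^2_{\mathcal V}+\|b\|^2_{\mathcal V}\big).
\]
By density, this holds for all $a,b\in\mathcal V$. The pair from Lemma \ref{lem:resolvent} yields $A\le C_dN\,\I(h)$. Since $A=\frac{\sigma^2}{2\Lambda}\int h^2\omega\,d\rho$, this is \eqref{eq:b}.
\end{proof}

\subsection{Stronger singularities}

Under (P) the Laplacian of $W$ may be unbounded above. The cost of a Lipschitz displacement can then be controlled by the virial identity.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
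Let $O$ be the set of relative positions without collisions, and put $r_{ij}=|y_i-y_j|$. The sublevel sets of $H$ are compact in $O$. Put $\chi_l=\chi(H/l)$, where $\chi:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. If $v$ is Lipschitz and $v(0)=0$, then
\[
\Big|\sum_{j\ge2}v(y_j)\cdot\nabla_jH\Big|\le\frac{\mathrm{Lip}(v)}{2N}\sum_{i\ne j}r_{ij}|\Phi'(r_{ij})|\le C(1+|H|),
\]
with $C$ depending on $N$, $\Phi$ and $v$. So the derivative of $\chi_l$ along the field $(v(y_j))_j$ is bounded uniformly in $l$. Applied to $v$ and to $(v\cdot\nabla)v$, this verifies condition (ii) of Lemma \ref{lem:ibp} for the fields \eqref{eq:V}.

The same bound applies to $v(y)=y$, and $\E|H|<\infty$. Letting $l\to\infty$ in $\E\,\delta(\chi_l\,y)=0$ gives the virial identity
\begin{equation}\label{eq:virial}
\frac{\beta}{2N}\,\E\sum_{i\ne j}r_{ij}\Phi'(r_{ij})=(N-1)d .
\end{equation}

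Let $h\in C_c^\infty(0,\infty)$ and $\M=r\,h(r)P$. Each column of $\M$ has Lipschitz constant at most $\ell=C_d[h]$. The eigenvalues of $\nabla^2W$ are $\Phi''$ and $\Phi'/r$, so (P) gives
\[
\nabla^2U[V^a,V^a]\le\frac{\beta\ell^2}{2N}\sum_{i\ne j}\big(\Lambda r_{ij}^2-\alpha\,r_{ij}\Phi'(r_{ij})\big).
\]
The right side is nonnegative and integrable. Also $\tr((\nabla V^a)^2)\le(N-1)d\,\ell^2$. By \eqref{eq:bochner}, \eqref{eq:virial} and $\alpha\ge1$,
\[
\mathcal C(\M)\le d\,\ell^2(N-1)\Big(d+\frac{\beta\Lambda D^2}2-\alpha d\Big)\le C_d\,N\,[h]^2\,\frac{\Lambda D^2}{\sigma^2}.
\]
The integral in \eqref{eq:dual} equals $(d-1)\|h\|^2_{L^2(\rho)}$, and \eqref{eq:c} follows. For general $h$, cut off and mollify in the variable $s=\log r$. This gives $h_k\in C_c^\infty(0,\infty)$ with $h_k\to h$ in $L^2(\rho)$ and $[h_k]\le2[h]$.
\end{proof}

\section{Screening in Coulomb systems}\label{sec:screening}

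In this section $\Phi$ is the potential \eqref{eq:coulomb}, $\sigma\le1$, and $N\ge N_0(d)$, where $N_0$ comes from Theorem \ref{thm:comm}. Put $\varepsilon=\sigma^2+N^{-2/d}$. We exhibit a perturbation of $\phi$ whose mean-field force vanishes. Its force then comes only from density fluctuations, which the Coulomb repulsion suppresses.

It is convenient to give the centre of mass $\bar x$ an independent Gaussian law. So we let $X$ have the density proportional to $e^{-\beta\widetilde H}$ on $\R^{dN}$, where
\[
\widetilde H(x)=H(x)+\frac N2|\bar x|^2=\frac12\sum_i|x_i|^2+\frac1{2N}\sum_{i\ne j}g(x_i-x_j)
\]
and $g(y)$ means $g(|y|)$. This does not change $\I$ or $\rho$.

Let $\mu_N=\frac1N\sum_i\delta_{x_i}$, let $\mu$ be the uniform law on the unit ball, and put $\nu=\mu_N-\mu$. Define $\zeta(x)=g*\mu(x)+|x|^2/2-g*\mu(0)$. By Newton's theorem, $\zeta=0$ in the ball and $\nabla\zeta(x)=(1-|x|^{-d})x$ outside it. In particular,
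\begin{equation}\label{eq:zeta}
\zeta(x)\ge\tfrac12(|x|-1)_+^2 .
\end{equation}
Let $F_N\ge0$ be the shifted energy of $\nu$ defined in Theorem \ref{thm:comm}, and put $\mathcal E=F_N+\int\zeta\,d\mu_N$. Expanding $\mu_N=\mu+\nu$ shows that $\widetilde H-N\mathcal E$ is constant.

\subsection{Fluctuations of smooth statistics}

The argument in this subsection is the transport method of \cite{AHM,LS}. We include it because we need a second-moment bound, in dimensions two and three, for test functions that cross the boundary of the ball.

\begin{lemma}\label{lem:energy}
We have $\E\,\mathcal E^2\le C_d\,\varepsilon^2$.
\end{lemma}

\begin{proof}
Partition the ball into $N$ cells of $\mu$-measure $1/N$. When $d=2$, choose the cells with diameter at most $CN^{-1/2}$. To do so, cut the disc along the circles of radii $k/\sqrt N$, $1\le k<\lfloor\sqrt N\rfloor$, and then cut each piece into congruent sectors of measure $1/N$.

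Let $\mu^{(i)}$ be the uniform law on the $i$th cell, and sample $x_i$ independently from $\mu^{(i)}$. The mean of $\frac12\iint_{x\ne y}g(x-y)\,d\nu\,d\nu$ is then
\[
-\frac1{2N^2}\sum_i\iint g(x-y)\,d\mu^{(i)}d\mu^{(i)} .
\]
This is negative if $d\ge3$, and at most $-\frac{\log N}{4N}+\frac CN$ if $d=2$. So the mean of $\mathcal E$ under this sampling is at most $C_dN^{-2/d}$. Apply Jensen's inequality and sum over the $N!$ labellings of the cells:
\[
\int e^{-\beta N\mathcal E}dx\ge N!\,(v_d/N)^Ne^{-C_d\beta N^{1-2/d}}\ge e^{-C_d\beta N\varepsilon}.
\]
On the other hand, $F_N\ge0$, $\beta\ge2$ and \eqref{eq:zeta} give $\int e^{-\beta N\mathcal E/2}dx\le(\int e^{-\zeta})^N\le C_d^N$. Therefore $\E\,e^{\beta N\mathcal E/2}\le e^{C_d\beta N\varepsilon}$. It follows that $\mathbb P(\mathcal E>2C_d\varepsilon+u)\le e^{-\beta Nu/2}$ for $u>0$, and the lemma follows by integration.
\end{proof}

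\begin{proposition}\label{prop:fluct}
For every smooth bounded $f:\R^d\to\R$ there is $C=C(f,d)$ such that $\E\big(\int f\,d\nu\big)^2\le C\varepsilon^2$.
\end{proposition}

\begin{proof}
For $v\in C_c^\infty(\R^d;\R^d)$, let $V=(v(x_i))_i$ and
\[
\Xi v(x)=v(x)\cdot\nabla\zeta(x)-\int\nabla g(x-y)\cdot v(y)\,d\mu(y).
\]
Expand $V\cdot\nabla\widetilde H$ using $\mu_N=\mu+\nu$. The term of order zero in $\nu$ is $N\int v\cdot\nabla\zeta\,d\mu=0$. With $A_v$ as in Theorem \ref{thm:comm}, we obtain
\begin{equation}\label{eq:ward}
\int\Xi v\,d\nu=\frac{\delta(V)}{\beta N}+\frac1\beta\int\dv v\,d\mu_N-\frac12A_v .
\end{equation}
If $g$ is mollified, then $\Delta g\le0$ shows that $\beta\widetilde H$ satisfies \eqref{eq:trace} with $\kappa'=\beta d$. Lemma \ref{lem:trace} gives $\E\,\delta(V)^2\le C\beta N$. By Fatou's lemma this bound persists when the mollification is removed. Theorem \ref{thm:comm} gives $|A_v|\le C\mathcal E$. Since $\sigma^2/N\le\varepsilon^2$, it follows from \eqref{eq:ward} and Lemma \ref{lem:energy} that
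\[
\E\Big(\int\Xi v\,d\nu\Big)^2\le C\varepsilon^2 .
\]

Subtracting a constant, assume that $f$ has mean zero on the unit sphere. It remains to find $v$, depending only on $f$, with $|f-\Xi v|\le C\zeta$. For then $|\int(f-\Xi v)\,d\nu|\le C\mathcal E$.

Let $f^e$ be the harmonic function outside the ball that equals $f$ on the sphere and vanishes at infinity. It is smooth up to the sphere, and $\partial_rf^e$ has mean zero there. So there is a harmonic function $\psi$ in the ball, smooth up to the sphere, with $\partial_r\psi=-\partial_rf^e$ on the sphere. Let $v\in C_c^\infty$ agree with $\nabla(f+\psi)/d$ on the closed ball.

Let $\tilde f$ equal $f$ in the ball and $f^e$ outside. With $dS$ the surface measure of the sphere,
\[
\Delta\tilde f=\mathbf 1_{|x|<1}\,\Delta f+(\partial_rf^e-\partial_rf)\,dS=|S^{d-1}|\,\dv(v\mu).
\]
The function $\Xi v-v\cdot\nabla\zeta=-\dv(g*(v\mu))$ has the same Laplacian, and both functions vanish at infinity. Hence $\Xi v=v\cdot\nabla\zeta+\tilde f$. So $f-\Xi v=0$ in the ball, and outside it
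\[
f-\Xi v=f-f^e-(1-|x|^{-d})\,x\cdot v .
\]
This function is bounded and smooth on $\{|x|\ge1\}$, and it vanishes on the sphere. Its radial derivative there is $\partial_rf-\partial_rf^e-d\,x\cdot v=0$. By \eqref{eq:zeta}, its absolute value is at most $C\zeta$.
\end{proof}

\subsection{A screened perturbation}

Let $J_{d/2}$ be the Bessel function of the first kind and $k_*$ its first positive zero. Put
\[
h_*(r)=r^{1-d/2}J_{d/2}(k_*r).
\]
The Fourier transform $\hat\mu(\xi)=\int e^{i\xi\cdot x}d\mu$ is a multiple of $|\xi|^{-d/2}J_{d/2}(|\xi|)$, so it vanishes on the sphere $|\xi|=k_*$. This is the classical failure of the Pompeiu property for balls \cite{Zal}.

\begin{theorem}\label{thm:screen}
For the potential \eqref{eq:coulomb} at equilibrium, with $\sigma\le1$ and $N\ge N_0(d)$,
\[
\I(h_*)\le C_d\,(\sigma^2+N^{-2/d})^2 .
\]
If $\sigma^2+N^{-2/d}$ is small enough, then $\|h_*\|^2_{L^2(\rho)}\ge c_d$ and $\int h_*^2\,\omega\,d\rho\ge c_d$.
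\end{theorem}

\begin{proof}
Let $\pi$ be the uniform law on the sphere $|\xi|=k_*$. The function $\int e^{i\xi\cdot y}\pi(d\xi)$ is a multiple of $r^{1-d/2}J_{d/2-1}(k_*r)$. Its gradient is a nonzero multiple of $K_{h_*}$, and it vanishes at $y=0$. Hence
\[
\frac{|S_{h_*}|}N=C_d\Big|\int\xi\,e^{-i\xi\cdot X_1}\hat\mu_N(\xi)\,\pi(d\xi)\Big|\le C_dk_*\int|\hat\nu(\xi)|\,\pi(d\xi).
\]
By rotation invariance, $\I(h_*)\le C_d\,\E|\hat\nu(k_*e_1)|^2$. Proposition \ref{prop:fluct}, applied to a sine and a cosine, gives the first claim.

The same proposition shows that, for each $\xi$, as $\varepsilon\to0$,
\[
\E\,e^{i\xi\cdot(X_2-X_1)}=\frac{N\,\E|\hat\mu_N(\xi)|^2-1}{N-1}\longrightarrow|\hat\mu(\xi)|^2 .
\]
So $\rho$ converges weakly to the law of the distance between two independent uniform points of the ball. That law has a positive density on $(0,2)$. Also $D^2\le4\,\E\int|x|^2d\mu_N\le C_d$, by \eqref{eq:zeta} and Lemma \ref{lem:energy}. Thus $\omega(r)\ge r^{d-2}(r+C_d)^{-d}$, and both lower bounds follow from the weak convergence.
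\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
Part (b), with $\Lambda=d$, gives $c_*\ge c_d\,\theta N^{-1-2/d}$. Theorem \ref{thm:screen} gives $c_*\le C_d(1+\theta)^2N^{-4/d}$ for large $N$. For $d=2$ and $d=3$ these are the stated bounds. In these dimensions $N\I(h_*)\to0$ while $\|h_*\|_{L^2(\rho)}$ stays bounded below. The last assertion now follows from \eqref{eq:Q}.
\end{proof}

We end with the consequence for trajectory data. For the potential \eqref{eq:coulomb}, the generator of \eqref{eq:sys} applied to $H$ is at most $\frac{\sigma^2}{2}\Delta H\le\frac{\sigma^2}{2}Nd$. So there is no collision or explosion, and the equilibrium law of the relative positions is invariant; see \cite{BCF} for the planar dynamics.

\begin{corollary}
Let $d=2$ and $\sigma^2=\theta/N$, and start the system with potential \eqref{eq:coulomb} at equilibrium. There are an absolute constant $c>0$ and a constant $C_\theta$ such that, for all large $N$, all $T,u>0$ and all bounded $h$,
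\[
\mathrm{KL}(\mathbb P_\phi\,\|\,\mathbb P_{\phi+h})\ge c\,T\int\frac{h^2}{(1+r)^2}\,d\rho,\qquad \mathrm{KL}(\mathbb P_\phi\,\|\,\mathbb P_{\phi+uh_*})\le C_\theta\,Tu^2 .
\]
Suppose that $M$ independent trajectories are observed, with the same initial law under both hypotheses. If $u^2\le(2C_\theta MT)^{-1}$, then for every test of $\phi$ against $\phi+uh_*$ the two error probabilities sum to at least $1/2$, however large $N$ is.
\end{corollary}

\begin{proof}
Combine \eqref{eq:KL} with \eqref{eq:b}, the bound $D\le C$, and Theorem \ref{thm:screen}. Relative entropy is additive over independent trajectories, so the last claim follows from Pinsker's inequality.
\end{proof}

\appendix
\section{Appendix}

\subsection{Mixtures and radial subharmonic functions}

\begin{lemma}\label{lem:mix}
Let $f(x,z)>0$ be measurable, let $m$ be a nonzero measure, and put $F(x)=\int f(x,z)\,m(dz)$.
\begin{itemize}
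\item[(i)] If each $f(\cdot,z)$ is $\kappa$-semi-log-convex and $F$ is finite almost everywhere, then $F$ is finite everywhere and $\kappa$-semi-log-convex.
\item[(ii)] If each $\log f(\cdot,z)$ is subharmonic and $F$ is finite and continuous, then $\log F$ is subharmonic.
\item[(iii)] A continuous radial subharmonic function $\Theta$ on $\R^d$ is locally Lipschitz in $r>0$. The function $r^{d-1}\Theta'(r)$ has a nonnegative nondecreasing version.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By H\"older's inequality, $\log F+\kappa|x|^2/2$ is convex with values in $(-\infty,\infty]$. The set where it is finite is convex and has full measure, so it is the whole space.

(ii) Let $\pi$ be the uniform law on a sphere centred at $x_0$. Subharmonicity and Jensen's inequality give
\[
f(x_0,z)\,e^{-\int\log F\,d\pi}\le\exp\int\log\frac{f(x,z)}{F(x)}\,\pi(dx)\le\int\frac{f(x,z)}{F(x)}\,\pi(dx).
\]
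Integrating in $z$ gives $\log F(x_0)\le\int\log F\,d\pi$.

(iii) The distribution $\Delta\Theta$ is a positive measure. For almost every $r$, its mass on the ball of radius $r$ equals $|S^{d-1}|\,r^{d-1}\Theta'(r)$.
\end{proof}

\subsection{The commutator estimate for Coulomb energies}

The following deterministic inequality goes back to \cite{LS} in the plane and to \cite{Ser} in higher dimensions. We state the first-order estimate of \cite{RS} for the Coulomb kernel and the uniform law $\mu$ on the unit ball.

\begin{theorem}\label{thm:comm}
There are $N_0$, $C_0$ and $C_1$, depending only on $d\ge2$, with the following property. Let $N\ge N_0$, let $x_1,\dots,x_N\in\R^d$ be distinct, and put $\nu=\frac1N\sum_i\delta_{x_i}-\mu$. Then
\[
F_N:=\frac12\iint_{x\ne y}g(x-y)\,d\nu(x)\,d\nu(y)+\frac{\log N}{4N}\mathbf 1_{d=2}+C_0N^{-2/d}\ge0 .
\]
Moreover, for every Lipschitz vector field $v$, the quantity
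\[
A_v:=\iint_{x\ne y}(v(x)-v(y))\cdot\nabla g(x-y)\,d\nu(x)\,d\nu(y)
\]
satisfies $|A_v|\le C_1\|\nabla v\|_\infty F_N$.
\end{theorem}

\end{document}
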